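# Anonymous network size computation over finite fields: How the topology determines the field size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garin and Yuan count the $n$ agents of an anonymous network by identifying the order of a random linear system over $\mathbb F_q$. Their guarantee needs $q$ of order $n^2$, while their experiments on a ring succeed with $q$ of order $n$. We determine the probability that a given agent miscounts, up to absolute constant factors, for every connected undirected network and every $q$. It is $\min\{1,\,n/q+\sum_tN_tq^{-t}\}$, where $N_t$ counts the minimal families of $t+1$ components cut off by $t$ vertices. For a small fixed error probability, a field of linear size is always necessary, and it suffices on undirected networks that are Hamiltonian or have bounded degree. For fixed $k$ and $16k\le\Delta<n$, the worst $k$-connected undirected network with degrees at most $\Delta$ needs field size $\Theta(n+\Delta n^{1/k})$. For directed networks we determine only the worst case under strong $k$-connectivity, which is $\Theta(n^{1+1/k})$.

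## I. Introduction

The agents of an anonymous network have no identifiers, so even counting them is difficult. Impossibility results are discussed in [2]. Known ways around them include statistical estimation [3] and the presence of a known number of leaders [4].

In [1], Garin and Yuan give a leaderless randomized method for the exact count. The agents run a linear system with random local weights over $\mathbb F_q$, and each agent reads off the order from its own trajectory. Following the theory of structured systems over finite fields of Sundaram and Hadjicostis [5], they use the Schwartz–Zippel lemma to show that the relevant Hankel matrix is singular with probability at most $n^2/q$. They observe that $q\approx2n$ already works more than half of the time on a ring lattice, and they leave the effect of the topology open.

Other related estimates concern different models. Helmke, Jordan and Lieb [6] treat unstructured systems and their parallel connections. Analyses of Wiedemann's algorithm [7], [8] fix the matrix and randomize its projections. Luh and O'Rourke [9] treat random matrices and random digraphs in characteristic zero. We know of no earlier matching bounds for an arbitrary prescribed graph.

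In this paper, we find such bounds for every connected undirected graph. The underlying mechanism is familiar from the work of Parter and Wiener on trees [10]: if deleting $t$ vertices leaves $t+1$ components that share an eigenvalue, then the whole matrix has an eigenvector supported on these components. We show that this mechanism accounts for the failure probability, up to $O(n/q)$.

Section II states the main result and Section III treats connectivity and degree. Section IV gives examples. The proofs are in the appendix.

### A. Problem setup

The graph $\mathcal G$ has vertex set $V$, with $|V|=n\ge2$, and a self-loop at every vertex. Unless stated otherwise, it is undirected and connected. Loops are ignored when we speak of neighbors and degrees.

The entry $A_{uv}$ is uniform in $\mathbb F_q$ if $u=v$ or $v$ sends to $u$, and it is zero otherwise. The initial state $\mathbf x(0)$ is uniform in $\mathbb F_q^V$. All these choices are independent, including those of $A_{uv}$ and $A_{vu}$. A fixed agent $r$ observes $y_i=\mathbf e_r^TA^i\mathbf x(0)$ and forms
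$$H_j=(y_{a+b})_{0\le a,b<j}.$$
It returns $j-1$ for the first $j$ such that $H_j$ is singular. The other agents keep updating until then. Since $\operatorname{rank}H_j\le n$, the answer never exceeds $n$.

Let $P_{\rm fail}$ be the probability that the answer is not $n$. Let $P_{\rm unobs}$ be the probability that $(A,\mathbf e_r^T)$ is unobservable. The observability matrix is a factor of $H_n$, so
$$P_{\rm unobs}\le\operatorname{prob}(\operatorname{rank}H_n<n)\le P_{\rm fail}.$$
The middle quantity is the one bounded in [1]. Proposition 1 of [1] would make it equal to $P_{\rm fail}$, but that proposition is not correct: if $y_0=0$ and $y_1=1$, then $H_1$ is singular and $H_2$ is not. We do not use it.

*Notation.* The algebraic closure of $\mathbb F_q$ is $\mathbb K$. For $S\subseteq V$, the boundary $\partial S$ consists of the vertices outside $S$ that have a neighbor in $S$. The *components of $S$* are those of the induced graph $\mathcal G[S]$. They are also components of $\mathcal G-\partial S$.

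## II. Miscounting as an effect of obstructions in the graph

### A. The main idea

We first separate the effect of the stopping rule from that of $A$.

**Proposition 1.** *For every graph, directed or not, $P_{\rm fail}\ge1-e^{-n/(2q)}$. If $q\ge n$, then $P_{\rm fail}\le P_{\rm unobs}+2n/q$.* □

Estimates of this kind are known in the study of early termination and of continued fractions [8], [11]. We include a proof for completeness.

By the Popov–Belevitch–Hautus test over $\mathbb K$, the system is unobservable exactly when $A$ has an eigenvector $\mathbf v\in\mathbb K^V$ with $v_r=0$. The following sets are the supports that matter.

For $t\ge1$, a set $S\subseteq V$ is a **$t$-obstruction** if it has $t+1$ components, $|\partial S|=t$, and any $j\le t$ of its components have together at least $j$ neighbors. For example, two leaves attached to the same vertex form a 1-obstruction. Let $N_t$ be the number of $t$-obstructions, and define
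$$\Phi=\sum_{t\ge1}\frac{N_t}{q^t},\qquad q^*(\mathcal G)=\max\Big\{n,\ \max_{t\ge1}N_t^{1/t}\Big\}.$$

### B. The failure probability of an arbitrary undirected network

**Theorem 1.** *Let $\mathcal G$ be connected and undirected, and let $q\ge100n$. For every agent $r$,*
$$\frac{\Phi}{1+\Phi}-\frac{17n}{q}\ \le\ P_{\rm unobs}\ \le\ P_{\rm fail}\ \le\ \Phi+\frac{17n}{q}.\qquad\square$$

The main difficulty is that eigenvalues of $A$ may lie in extensions of degree up to $n$, which rules out a union bound over them. We reveal the rows of $A$ one at a time and follow each candidate eigenvalue from the moment it appears. This shows that eigenvalues outside $\mathbb F_q$ contribute only $O(n/q)$, whatever the undirected graph.

**Corollary 1.** *For every connected undirected graph, every agent and every field size $q$,*
$$\tfrac1{201}\min\{1,\ n/q+\Phi\}\ \le\ P_{\rm fail}\ \le\ 100\min\{1,\ n/q+\Phi\}.$$
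*Moreover, $P_{\rm fail}\ge1/201$ if $q\le q^*$, and $P_{\rm fail}\le19q^*/q$ if $q\ge100q^*$.* □

Thus, for any fixed error probability $\varepsilon<1/201$, a field larger than $q^*$ is necessary, and every field of size at least $19q^*/\varepsilon$ is sufficient.

## III. Field size as a function of connectivity and degree

A graph is *1-tough* [12] if deleting any nonempty set $T$ of vertices leaves at most $|T|$ components. Every Hamiltonian graph is 1-tough.

**Theorem 2.** *Let $\mathcal G$ be connected and undirected, with degrees $d_v$.*

*(a) If $\mathcal G$ is 1-tough, then $\Phi=0$ and $q^*=n$.*

*(b) Always $q^*\le\max\{n,\sum_v\binom{d_v}2\}$, with equality for trees.*

*(c) If $\mathcal G$ is $k$-connected with degrees at most $\Delta$, then $q^*\le30\max\{n,\Delta n^{1/k}\}$.*

*(d) Whenever $16k\le\Delta<n$, some $k$-connected graph on $n$ vertices with degrees at most $\Delta$ has $q^*\ge c_k\max\{n,\Delta n^{1/k}\}$, where $c_k>0$ depends only on $k$.* □

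The dependence on connectivity extends to directed graphs. A digraph is *strongly $k$-connected* if it stays strongly connected after deleting any set of fewer than $k$ vertices.

**Theorem 3.** *Let $\mathcal G$ be a strongly $k$-connected digraph with self-loops, let $n\ge2k$, and let $q\ge2n$. For every agent,*
$$P_{\rm fail}\le(2k+2)\frac nq+4^k\,\frac{n^{k+1}}{q^k}.\qquad\square$$

For fixed $k$ and fixed error probability, a field of size $O(n^{1+1/k})$ therefore suffices. Theorem 2(d) with $\Delta=n-1$, together with Corollary 1, shows that this order is optimal.

## IV. Examples and discussions

The ring lattice simulated in [1] is Hamiltonian, and so is any small-world graph obtained by adding links to it. On these graphs $P_{\rm fail}=\Theta(\min\{1,n/q\})$. This proves the linear scaling seen in the experiments, although our constants are too large to certify the particular choice $q\approx2n$.

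The experiments do not extend to all topologies. A star has $q^*=\Theta(n^2)$, and the complete bipartite graph $K_{2,n-2}$ has $q^*=\Theta(n^{3/2})$. A large degree is not harmful in itself: joining the leaves of a star in a cycle lowers $q^*$ to $n$.

The term $\Phi$ comes from unobservability, so no rule that reports the order of the output sequence can avoid it. The lower bound of order $n/q$, in contrast, is proved only for the stopping rule of [1].

Bounded degree does not help in directed graphs. Take two directed cycles that share only $r$, each with $h=(n-1)/2$ other vertices. Deleting row and column $r$ of $A$ leaves two triangular blocks. If they share a diagonal value, a combination of their eigenvectors is an eigenvector of $A$ vanishing at $r$. The $h^2$ possible equalities are pairwise independent, so the second moment inequality gives $P_{\rm unobs}\ge h^2/(h^2+q)$. We do not have a graph-by-graph formula for digraphs.

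All our bounds concern one given agent. Since no agent overestimates $n$, a subsequent max-consensus spreads one correct answer to everyone.

## Appendix: Proofs

### Proof of Proposition 1

If $A$ is unobservable, the algorithm fails. So fix an observable $A$. Then $y_0,\dots,y_{n-1}$ are independent and uniform. The determinant of $H_j$ equals $y_{2j-2}\det H_{j-1}$ plus a function of earlier outputs, with $\det H_0=1$. Hence $H_1,\dots,H_{\lceil n/2\rceil}$ are all invertible with probability $(1-1/q)^{\lceil n/2\rceil}$. This gives the lower bound.

Let $f$ be the characteristic polynomial of $A$ and let $R=\mathbb F_q[z]/(f)$. The rule $L(z^i)=y_i$ defines a uniformly random linear functional on $R$. The matrix $H_n$ is singular exactly when $L$ vanishes on a nonzero ideal. There are at most $n$ minimal ideals, so this has probability at most $n/q$.

Suppose that $H_n$ is invertible and $H_j$ is singular, with $j<n$. Some monic $p$ of degree less than $j$ satisfies $L(z^ip)=0$ for $0\le i<j$. These $j$ elements of $R$ are independent, since otherwise they would span the ideal $pR$. For each such $p$, the equations hold with probability $q^{-j}$. There are fewer than $q^j/(q-1)$ choices of $p$. Summing over $j$ gives at most $(n-1)/(q-1)\le n/q$. ∎

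### Preliminary lemmas

Call a nonempty set $S$ *matchable* if its components can be matched to distinct adjacent vertices of $\partial S$.

**Lemma 1.** *The components of an obstruction $S$ are the nodes of a tree whose edges are labeled bijectively by $\partial S$, each label being adjacent to both end components of its edge.*

*Proof.* Fix a component $C_0$. By Hall's theorem, the others can be matched bijectively to $\partial S$. Grow a tree from $C_0$. If it has $j\le|\partial S|$ nodes, these have at least $j$ neighbors, of which only $j-1$ are matched to its nodes. So some neighbor $u$ is matched to a new component. Attach that component by an edge labeled $u$. ∎

Rooting this tree at any component matches all the other components to $\partial S$.

**Lemma 2.** *If $S$ is minimal among the supports of eigenvectors vanishing at $r$, then $S$ is matchable or is an obstruction.*

*Proof.* Let $A\mathbf v=\alpha\mathbf v$, with $\mathbf v$ of support $S$, and suppose that $S$ is not matchable. By Hall's theorem there is a minimal family of $j$ components with fewer than $j$ neighbors. Since $\mathcal G$ is connected and $r\notin S$, we have $j\ge2$, and the union of the family is a $(j-1)$-obstruction.

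The restrictions of $\mathbf v$ to these $j$ components satisfy all the eigenvector equations, except possibly those indexed by the $j-1$ neighbors. Some nonzero combination of them is therefore an eigenvector. By minimality, the union is $S$. ∎

The next lemma is a standard sparse connectivity certificate, as in [13].

**Lemma 3.** *For each $t\ge1$ there is a set $E_t$ of at most $4tn$ oriented edges with the following property. If $|T|=t$ and $y\in T$ is adjacent to a component $C$ of $\mathcal G-T$, then $E_t$ contains an edge from $y$ to $C$.*

*Proof.* Scan the edges, keeping each one unless its ends are already joined by $t$ internally disjoint paths of kept edges. The kept graph has no $(t+1)$-connected subgraph: by Menger's theorem, the last edge of such a subgraph would have been discarded. Mader's theorem [14, Thm. 1.4.3] says that average degree at least $4t$ forces such a subgraph. So fewer than $2tn$ edges are kept. Let $E_t$ contain both orientations of each.

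If an edge from $y$ to $s\in C$ was discarded, one of the $t$ kept paths from $s$ to $y$ avoids $T\setminus\{y\}$. That path stays in $C$ until it reaches $y$. ∎

For $0\le m\le t$, the number of $m$-subsets of $E_t$ is at most
$$(4tn)^m/m!\le(4n)^me^{t-1}.\tag{1}$$
This is at most $(11n)^m$ when $m\in\{t-1,t\}$.

A matchable set with $|\partial S|=t$ is determined by $t$ edges of $E_t$, one from each boundary vertex into $S$, chosen to hit every component. Indeed, their tails give $\partial S$ and their heads identify the components. Similarly, a $t$-obstruction containing $r$ is determined by $t$ such edges hitting every component except that of $r$. Hence, for either of these two classes of sets and $q\ge100n$,
$$\sum_Sq^{-|\partial S|}\le\sum_{t\ge1}(11n/q)^t\le13n/q.\tag{2}$$

For the last lemma, fix $S$ with $|\partial S|=t\ge1$. Let $M(z)$ be the submatrix of $A-zI$ with rows $S\cup\partial S$ and columns $S$. Fix an order of its rows, and number their vertices accordingly. A row is *redundant* if it lies in the span of the earlier rows. A row is *strong* if its vertex is in $S$, or if it is the first row and its vertex has at least two neighbors in $S$.

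**Lemma 4.** *Let $q\ge n$ and $a\le b$, and suppose that the first $b$ rows are strong. With probability at most $9\cdot2^t\,ab\,q^{-t-1}$, there exists $\alpha\in\mathbb K\setminus\mathbb F_q$ such that*

- *$\ker M(\alpha)$ contains a vector with no zero entry, and*
- *$M(\alpha)$ has a redundant row among its first $a$ rows, and two among its first $b$ rows.*

*Proof.* Reveal the rows in order. Put $p_i=q^{-2}$ for strong rows and $p_i=q^{-1}$ for the others.

*One row.* Let $\xi$ be either the indeterminate $z$ or an element of $\mathbb K\setminus\mathbb F_q$, chosen as a function of the rows before $i$. Call row $i$ *idle at $\xi$* if it is redundant in $M(\xi)$ and no coordinate vanishes identically on the kernel of the earlier rows of $M(\xi)$. We claim that this has conditional probability at most $p_i$.

If $i\in S$, choose $\mathbf w$ in that kernel with $w_i=1$. Redundancy requires
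$$A_{ii}+\sum_jA_{ij}w_j=\xi,$$
where $j$ runs over the neighbors of $i$ in $S$. If all these $w_j$ lie in $\mathbb F_q$, the equation is impossible. Otherwise its left side is an $\mathbb F_q$-linear function of the row, of rank at least two, so the probability is at most $q^{-2}$.

If $i\in\partial S$, a kernel vector that is nonzero at a neighbor of $i$ gives the bound $q^{-1}$. Finally, a first row is redundant only if it is zero. This proves the claim.

*Listing the candidates.* The rank of a set of rows at $\alpha$ is at most its rank at $z$, that is, over $\mathbb K(z)$. Say that $\alpha$ *departs at $i$* if $i$ is the least index for which the first $i$ rows have smaller rank at $\alpha$ than at $z$.

At most $i$ values depart at indices up to $i$. Indeed, those of the first $i$ rows that are not redundant at $z$ have a nonzero maximal minor of degree at most $i$, and every such value is a root of it.

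List the departing values outside $\mathbb F_q$ as $\alpha_1,\alpha_2,\dots$, in order of departure, breaking ties by a fixed rule. The departure index $\tau_\ell$ of $\alpha_\ell$ satisfies $\ell\le\tau_\ell\le n$. For fixed $\ell$, set $\xi_i=\alpha_\ell$ if $\alpha_\ell$ has departed before $i$, and $\xi_i=z$ otherwise. This depends only on the rows before $i$. Hence, for each fixed $\ell$ and each fixed set $J$ of rows,
$$\operatorname{prob}(\text{every }i\in J\text{ is idle at }\xi_i)\le\prod_{i\in J}p_i.\tag{3}$$

Now let $\alpha$ be as in the statement. The matrix $M(z)$ has rank $|S|$ and $M(\alpha)$ has smaller rank. So $\alpha=\alpha_\ell$ for some $\ell$, and $M(\alpha)$ has at least $t+1$ redundant rows.

Each of these rows $i\ne\tau_\ell$ is idle at $\xi_i$. For $i>\tau_\ell$ this is immediate. For $i<\tau_\ell$, the ranks at $\alpha$ and $z$ agree through index $i$, so the row is redundant at $z$. Also, a coordinate vector in the span of the earlier rows at $z$ would lie in their span at $\alpha$, by the same equality of ranks. The kernel vector with no zero entry excludes this.

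*Union bound.* For every $j\ge0$,
$$\sigma_j:=\sum_{|J|=j}\prod_{i\in J}p_i\le q^{-j}\prod_i(1+qp_i)\le3\cdot2^tq^{-j}.$$
Choose distinct redundant rows $i_0\le a$ and $i_1\le b$ of $M(\alpha)$. There are three cases.

- If $\tau_\ell=i_0$, then $\ell\le a$, and $i_1$ and $t-1$ further rows are idle.
- If $\tau_\ell=i_1$, then $\ell\le b$, and $i_0$ and $t-1$ further rows are idle.
- Otherwise $\ell\le n$, and $i_0$, $i_1$ and $\max\{t-2,0\}$ further rows are idle.

By (3), the total probability is at most
$$2ab\,q^{-2}\sigma_{t-1}+n\,ab\,q^{-4}\sigma_{\max\{t-2,0\}}\le9\cdot2^tab\,q^{-t-1}.\qquad∎$$

### Proof of Theorem 1: upper bound

Suppose that the system is unobservable. Take an eigenvector $\mathbf v$ with $v_r=0$ and minimal support $S$. Let $\alpha$ be its eigenvalue, and put $T=\partial S$ and $t=|T|\ge1$.

*Step 1: eigenvalues in $\mathbb F_q$.* By minimality, the $\alpha$-eigenvectors supported in $S$ span a line. If $\alpha\in\mathbb F_q$, we may thus take $\mathbf v\in\mathbb F_q^V$. For fixed $\alpha$ and $\mathbf v$, the equation $A\mathbf v=\alpha\mathbf v$ imposes one condition on each row in $S\cup T$, so it has probability $q^{-|S|-t}$.

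For a given $S$ there are $q$ eigenvalues and at most $q^{|S|-1}$ lines, so $S$ contributes at most $q^{-t}$. By Lemma 2 and (2), the total is at most $\Phi+13n/q$.

*Step 2: a distinguished boundary vertex.* Now let $\alpha\notin\mathbb F_q$. Fix in advance a spanning tree rooted at $r$. Except with probability $n/q$, we have $A_{px}\ne0$ whenever $p$ is the parent of $x$. Assume this, and take $x\in S$ of least depth. The equation $(A\mathbf v)_p=0$ at its parent forces $p$ to have a second neighbor in $S$.

So it suffices to consider sets $S$, matchable or obstructions, for which some path from $r$ avoids $S$ and ends at a vertex with at least two neighbors in $S$. For each such set, fix a shortest such path, possibly of length zero, and call its end $u\in T$. No other vertex of this path has two neighbors in $S$.

*Step 3: ordering the rows.* For each $S$ we choose, independently of $A$, an order of the rows, numbers $a\le b$, and a set $\Pi_S$ of at least $ab/2$ ordered pairs of vertices.

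*Case 1: $u$ is adjacent to at least two components of $S$.* Choose two of them, $C_0$ and $C_1$, so that all other components can be matched into $T\setminus\{u\}$. For an obstruction, take the ends of the edge labeled $u$ in Lemma 1. For a matchable set, include the component matched to $u$, if there is one.

Assume $|C_0|\le|C_1|$. List the rows of $C_0$ first and those of $C_1$ next, and put
$$a=|C_0|,\qquad b=|C_0|+|C_1|,\qquad\Pi_S=C_0\times C_1,\qquad W=C_0\cup C_1.$$
The rows $C_i$ of $M(\alpha)$ are supported on the columns $C_i$ and annihilate $\mathbf v$. So each of the two groups contains a redundant row.

*Case 2: $u$ is adjacent to just one component $W$.* By Lemma 1, $S$ is not an obstruction. So it is matchable, and the other components are matched into $T\setminus\{u\}$.

For $y\in W$, let $D(y)$ be the set of $x\in W$ such that every path from $u$ to $x$ in $\mathcal G[W\cup\{u\}]$ contains $y$. Let $D=D(w)$ be a largest such set. List first $u$, then $W\setminus D$, then $D$, and put
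$$a=|W|-|D|+1,\qquad b=|W|+1.$$
Within $W\cup\{u\}$, the only vertex of $D$ with neighbors outside $D$ is $w$. Thus the first $a$ rows are supported on the $a$ columns $(W\setminus D)\cup\{w\}$, and the first $b$ rows on the $b-1$ columns $W$. They annihilate $\mathbf v$, so they contain at least one and two redundant rows, respectively.

Let $\Pi_S$ consist of the pairs $(x_0,x_1)\in W\times(W\cup\{u\})$ that lie together in no $D(y)$. The sets $D(y)$ containing a given $x_0$ are nested, in the order in which the vertices $y$ occur on a path from $u$ to $x_0$. So each $x_0$ has at least $b-|D|=a$ partners, and $|\Pi_S|\ge(b-1)a\ge ab/2$.

In both cases the first $b$ rows are strong. By Lemma 4, the set $S$ contributes at most $18\cdot2^t|\Pi_S|q^{-t-1}$.

*Step 4: counting.* We claim that
$$\sum_{S:\,|\partial S|=t}|\Pi_S|\le n^2(22n)^{t-1}.\tag{4}$$
Given $S$ and $(x_0,x_1)\in\Pi_S$, record this pair. For each $y\in T\setminus\{u\}$, also record an edge of $E_t$ from $y$ into $S$, going to its matched component if it has one. Add a bit saying whether this is the only edge from $y$ to $S$. By (1), the number of possible records is at most the right side of (4). It remains to recover $S$ from the record.

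For each recorded edge, delete that edge from $\mathcal G$ if it is the only one from its tail to $S$, and delete its tail otherwise. In the resulting graph, $u$ is the only vertex outside $S$ adjacent to $S$, and the path of Step 2 survives. Say that $y$ *dominates* $x$ if every path from $r$ to $x$ in this graph contains $y$. Then:

- $u$ dominates both $x_0$ and $x_1$;
- no vertex of $W$ dominates both, by the choice of $\Pi_S$;
- a vertex outside $W$ that dominates $x_0$ also dominates $u$, because every path from $r$ to $u$ extends inside $W$ to $x_0$.

So $u$ is a common dominator of $x_0$ and $x_1$ that is dominated by all their common dominators. Two distinct reachable vertices cannot dominate each other, so this identifies $u$, and hence $T$. Finally, $S$ is the union of the components of $\mathcal G-T$ that contain $x_0$, $x_1$ or the head of a recorded edge. This proves (4).

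These sets therefore contribute at most
$$36\,(n/q)^2\sum_{t\ge1}(44n/q)^{t-1}\le n/q.$$
Adding the bounds of Steps 1 and 2 gives $P_{\rm unobs}\le\Phi+15n/q$. Proposition 1 completes the upper bound. ∎

### Proof of Theorem 1: lower bound

Let $\mathcal O$ be the family of obstructions not containing $r$, and let $\Phi'=\sum_{S\in\mathcal O}q^{-|\partial S|}$. By (2), $\Phi'\ge\Phi-13n/q$. The claim is trivial if $\Phi'=0$, so assume $\Phi'>0$.

For $\alpha\in\mathbb F_q$, let $\mathcal E_\alpha$ be the event that $\ker(A-\alpha I)$ is a line whose nonzero vectors have support in $\mathcal O$. This event implies unobservability.

*First moment.* Fix a $t$-obstruction $S\in\mathcal O$ and a vector $\mathbf v\in\mathbb F_q^V$ with support $S$. Given $A\mathbf v=\alpha\mathbf v$, the matrix $A-\alpha I$ is uniform in the linear space of matrices consistent with $\mathcal G$ that annihilate $\mathbf v$. We exhibit a matrix of rank $n-1$ in this space.

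Root the tree of Lemma 1 at a component $C_0$, and pick any $x_{C_0}\in C_0$. For each other component $C$, let $u_C$ label its parent edge. Choose neighbors $x_C$ and $x'_C$ of $u_C$, in $C$ and in its parent component respectively. Root a spanning tree of each component $C$ at $x_C$. Let row $i$ express the following equation in an unknown vector $\mathbf w$:

- $w_i=0$, if $i\notin S\cup\partial S$;
- $w_i/v_i=w_j/v_j$, if $i\in S$ has parent $j$ in its spanning tree;
- $w_{u_C}=0$, if $i=x_C$ with $C\ne C_0$;
- $w_{x_C}/v_{x_C}=w_{x'_C}/v_{x'_C}$, if $i=u_C$.

Let row $x_{C_0}$ be zero. Each row uses only its vertex and that vertex's neighbors, and the solutions are exactly the multiples of $\mathbf v$.

Some minor of order $n-1$ is thus a nonzero polynomial on our space. By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $n$ vanishes with probability at most $n/q$. So the kernel is the line through $\mathbf v$ with conditional probability at least $1-n/q$. There are $(q-1)^{|S|-1}$ lines with support $S$, and distinct lines give disjoint events. Therefore
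$$(1-n/q)^2\,\Phi'/q\le\operatorname{prob}(\mathcal E_\alpha)\le\Phi'/q.$$

*Second moment.* On $\mathcal E_\alpha$, some $\mathbf v\in\mathbb F_q^V$ with support $S\in\mathcal O$ satisfies $(A\mathbf v)_i=\alpha v_i$ for all $i\in S$. These equations survive a separate rescaling of $\mathbf v$ on each component. So we may normalize $\mathbf v$ to equal 1 at a fixed vertex of each component, which leaves at most $q^{|S|-|\partial S|-1}$ choices.

Let $\beta\in\mathbb F_q\setminus\{\alpha\}$, with corresponding $S'$ and $\mathbf v'$. A row $i\in S\cap S'$ must satisfy two equations. If their coefficient vectors are proportional, the equations are inconsistent, since $v_i$ and $v'_i$ are nonzero and $\alpha\ne\beta$. Otherwise they hold with probability $q^{-2}$. Hence both systems hold with probability at most $q^{-|S|-|S'|}$. Summing over the choices gives
$$\operatorname{prob}(\mathcal E_\alpha\cap\mathcal E_\beta)\le(\Phi'/q)^2.$$

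Let $X$ count the events $\mathcal E_\alpha$ that occur. By the Cauchy–Schwarz inequality,
$$P_{\rm unobs}\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\Big(1-\frac nq\Big)^4\frac{\Phi'}{1+\Phi'}\ge\frac\Phi{1+\Phi}-\frac{17n}q.\qquad∎$$

### Proof of Corollary 1

If $q<100n$, the minimum is at least $1/100$, and Proposition 1 gives $P_{\rm fail}\ge1-e^{-1/200}\ge1/201$.

If $q\ge100n$, the upper bound follows from Theorem 1. Proposition 1 gives $n/q\le3P_{\rm fail}$, and then Theorem 1 gives $\Phi/(1+\Phi)\le52P_{\rm fail}$. So the minimum is at most $107P_{\rm fail}$.

Finally, $q\le q^*$ implies $n/q+\Phi\ge1$, while $q\ge100q^*$ implies $\Phi\le2q^*/q$. ∎

### Proof of Theorem 2

(a) Deleting the boundary of a $t$-obstruction would leave at least $t+1$ components.

(b) By Lemma 1, a $t$-obstruction is determined by $t$ paths of length two, each joining the end components of a tree edge through its label. Hence $N_t\le(\sum_v\binom{d_v}2)^t$. In a tree, any two branches at a vertex form a 1-obstruction, so equality holds for $t=1$.

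(c) Let $S$ be a $t$-obstruction with boundary $T$. The boundary of each component separates it from the others, so it has at least $k$ vertices. In particular $t\ge k$.

Choose distinct $u_1,\dots,u_{k-1}\in T$ such that $u_j$ is adjacent to at least $k+2-j$ components. This is possible by averaging: after $j-1$ choices, each of the $t+1$ components has at least $k+1-j$ neighbors among the at most $t$ remaining vertices. Let $U=\{u_1,\dots,u_{k-1}\}$ and $T_0=T\setminus U$.

Match $t$ of the components to $T$. For each $y\in T_0$, record an edge of $E_t$ to its matched component, and mark the head. Each of the other $k$ components is adjacent to $T_0$. In each of them, mark and record a neighbor of $T_0$.

This record determines $S$. Suppose that a second obstruction has the same record, with $U'$ in place of $U$. Then the marked vertices lie in distinct components of $\mathcal G-T_0-U'$. If $U'\ne U$, take the least $j$ with $u_j\notin U'$. Apart from $u_1,\dots,u_{j-1}$, the set $U'$ has only $k-j$ vertices. So it misses two of the components of $S$ adjacent to $u_j$. Their marked vertices are joined through $u_j$, a contradiction. Hence the boundary is determined, and the marks identify the components.

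By (1),
$$N_t\le(4n)^{t-k+1}e^t\binom{t\Delta}k\le(4e^2)^t\,n^{t-k}\,(\Delta n^{1/k})^k.$$
Since $4e^2<30$, the claim follows.

(d) Split the vertices into $\lceil2n/\Delta\rceil$ nearly equal groups, arranged in a row. Their sizes lie between $\Delta/4$ and $3\Delta/4$. Select $k$ hubs in each group. Join each hub to the non-hubs of its group and to the hubs of the neighboring groups.

All degrees are at most $3\Delta/4+2k\le\Delta$. Deleting fewer than $k$ vertices leaves a hub in every group, so the graph is $k$-connected. Each group has at least $3\Delta/16\ge k+1$ non-hubs, and any $k+1$ of them form a $k$-obstruction. Thus
$$N_k\ge\frac n\Delta\Big(\frac{3\Delta}{16(k+1)}\Big)^{k+1},$$
and taking $k$-th roots proves the claim. ∎

### Proof of Theorem 3

We use three standard facts about affine varieties over $\mathbb K$ [15], [16].

- If a variety is defined by polynomials of degree at most $n$, the degrees of its irreducible components of codimension $c$ sum to at most $n^c$.
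- The closure of a linear projection of an irreducible variety has no larger dimension or degree.
- An irreducible variety of dimension $d$ and degree $\delta$ has at most $\delta q^d$ points with coordinates in $\mathbb F_q$.

*Eigenvectors with $k$ prescribed zeros.* Let $m$ be the number of free entries of $A$, and fix a set $Z$ of $k$ vertices. Consider the pairs $(A,\alpha)\in\mathbb K^{m+1}$ with an $\alpha$-eigenvector vanishing on $Z$. They form a variety defined by minors of degree at most $n$.

The support $S$ of such an eigenvector has at least $k$ out-neighbors outside $S$. Otherwise, deleting them would separate $S$ from a vertex of $Z$. So, given $\alpha$ and the eigenvector, $A$ satisfies at least $|S|+k$ independent conditions. The variety therefore has dimension at most
$$1+(|S|-1)+(m-|S|-k)=m-k.$$
Project its components onto the coordinates of $A$. By the three facts, the random matrix $A$ has an eigenvector vanishing on $Z$ with probability at most
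$$\sum_{c\ge k+1}n^cq^{1-c}\le2n^{k+1}/q^k.$$
The same holds for $A^T$.

Fix a set $U\subseteq V\setminus\{r\}$ of size $2k-1$ that contains $k$ in-neighbors of $r$. Since $\binom{2k-1}k\le4^{k-1}$, except with probability $4^kn^{k+1}/q^k$, every left or right eigenvector of $A$ has fewer than $k$ zeros in $U$.

Suppose that this holds, and that $A\mathbf v=\alpha\mathbf v$ with $\mathbf v\ne0$ and $v_r=0$. Then $\alpha$ is an eigenvalue of the matrix $A'$ obtained by deleting row and column $r$.

*Case 1: $\ker(A'-\alpha I)$ is a line.* Given $A'$, there are at most $n$ possibilities for $\mathbf v$, up to scale. The vector $\mathbf v$ is nonzero at an in-neighbor of $r$. Row $r$ is independent of $A'$, so it annihilates any such candidate with probability at most $1/q$. This case contributes at most $n/q$.

*Case 2: this kernel has dimension at least two.* The right kernel of $A'-\alpha I$ then contains a vector that extends by zero to a right eigenvector of $A$. The same is true on the left. Both vectors are nonzero at some $u\in U$. So row $u$ and column $u$ of $A'-\alpha I$ are combinations of the other rows and columns, and deleting both preserves the rank.

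This rank is at most $n-3$. Hence $\alpha$ is an eigenvalue of the matrix $A''$ obtained from $A'$ by that deletion. Given $u$ and all entries except $A_{uu}$, there are thus at most $n$ choices of $\alpha$. For each of them, the equality
$$\operatorname{rank}(A'-\alpha I)=\operatorname{rank}(A''-\alpha I)$$
allows at most one value of $A_{uu}$. Indeed, a largest invertible submatrix of $A''-\alpha I$ must become singular when bordered by row and column $u$. This case contributes at most $(2k-1)n/q$.

Adding these bounds and applying Proposition 1 proves the theorem. ∎
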